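\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcounter{remark}
\def\remark{\addtocounter{remark}1\noindent\emph{Remark \arabic{remark}:} }
\def\rk{\operatorname{rk}}
\def\Gr{\operatorname{Gr}}
\def\C{{\mathbb C}}
\def\bB{{\mathbf B}}
\def\bG{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}
\def\bh{{\mathbf h}}
\def\bs{{\mathbf s}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bzero{{\mathbf 0}}

\begin{document}
\title{Frame Length Limits for Small-Packet Multiple Access with Fixed Precoders over All Channels in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the small-packet uplink of Xie, Yin, Chen and Wang, each of $N$ users spreads $d$ symbols over $T$ slots with a fixed precoder, and a base station with $M$ antennas can linearly separate at most $MT/d$ users. We determine how close to this limit a recovery guarantee can come if it must hold for every set of $K$ users and every channel in general position. The receiver knows the channels and the active set, and there is no noise. For $N>K\ge 2M$, the shortest frame is $(K/M)(d+\min\{M,\ln(N/K)\})$ up to absolute constant factors. The second term is necessary even for nonlinear codes that carry one bit per user. For $K>M$, Gaussian precoders almost surely give the guarantee if $K(M+d-1)<M(T+M)$ and almost surely fail otherwise, so they can be suboptimal by an unbounded factor. Finally, the limit $K=MT/d>M$ itself is attainable for arbitrarily large $N$ if and only if $\binom KM$ divides $T$.
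\end{abstract}

\begin{IEEEkeywords}
small packet, precoding, massive MIMO, block-sparsity, Khatri--Rao product, interference cancellation, lower bound
\end{IEEEkeywords}

\section{Introduction}

When many terminals send short packets at irregular times, scheduling them can cost more than the packets themselves. Xie, Yin, Chen and Wang \cite{xie} remove the scheduler. Each of $N$ online users is given a fixed $T\times d$ precoder, and a base station (BS) with $M$ antennas recovers the active users by block orthogonal matching pursuit, with or without interference cancellation (IC). For $(M,d,T)=(8,200,1000)$, their coherence condition certifies one active user, their simulations serve about 30, and the dimension limit $MT/d$ is 40. They also find by simulation that $N$ has little influence.

The precoders are the only part of this model that can be designed, and they must be chosen before the active set and the channels are known. A scheduler needs very little from the channels. If any $M$ channel vectors are linearly independent, it serves $K$ users in $\lceil Kd/M\rceil$ slots whenever $K\ge M$. In this paper we ask what frame length fixed precoders need in order to give the same guarantee. We grant the receiver the channels and the active set and we remove the noise, so the lower bounds apply to every detection algorithm.

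We obtain three results.
\begin{enumerate}
\item \emph{Shortest frame:} For $N>K\ge2M$ the optimal frame length has order
\[
\frac KM\Bigl(d+\min\Bigl\{M,\ln\frac NK\Bigr\}\Bigr).
\]
The population size therefore has a cost even when the BS is told who is active. This part of the lower bound holds for arbitrary codebooks. We find the leading constant in two asymptotic regimes and locate it within a factor $e$ in a third.

\item \emph{Exact threshold for Gaussian precoders:} For $K>M$, the Gaussian precoders suggested in \cite{xie} give the guarantee, almost surely, exactly when $K(M+d-1)<M(T+M)$. With many antennas and short packets, sparse precoders are better by an unbounded factor.

\item \emph{Attaining the dimension limit:} Precoders built from exterior products attain $K=MT/d$ for every $N$ when $\binom KM$ divides $T$. If it does not, no precoders attain this limit once $N$ is sufficiently large.
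\end{enumerate}

The dictionary of \cite{xie} is a partitioned Khatri--Rao product. The standard guarantee for all channels in general position is the Kruskal-rank inequality of Sidiropoulos and Bro \cite{sb}, extended to blocks by De Lathauwer \cite{dl}. It gives $K=\lfloor T/d\rfloor+M-1$, which is additive in time and space. Multiplicative bounds are known when both factors are generic \cite{jst}, but they exclude an exceptional set of channels.

In the collision channel, the cost $\Theta(K\log(N/K))$ of nonadaptive access is classical \cite{kg,cms}. De Bonis \cite{db} allows $M$ successes per slot. She gives schedules of length $O((K/M)\log(N/K))$ and a lower bound that is smaller by a factor of order $\log(K/M)$. These lower bounds concern on--off signals and receivers that discard overloaded slots. Ours allows arbitrary complex signals and joint processing of the frame. It also removes the gap in \cite{db} when $K\ge2M$ and $\ln2\le\ln(N/K)\le M$. Its proof combines a densest-subset argument, familiar from matroid growth rates (see \cite{gn}), with random thinning in the style of Clarkson and Shor \cite{cs}. Our sparse precoders follow \cite{kg,db} and coded slotted ALOHA \cite{plc}.

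The Schubert dimension count behind the second result was used by Brakensiek, Chen, Dhar and Zhang \cite{bcdz} to show that the subspace designs of Guruswami and Kopparty \cite{gk} are optimal over algebraically closed fields. We add the link to channels and show that the failing channel can be taken in general position. For the third result, exterior powers have a precedent in regenerating codes \cite{em,dlw}. Exponential block length as the price of exact optimality is also known for storage codes \cite{ag}, by a different argument.

Section \ref{model} defines the guarantee, and Section \ref{designs} describes three precoder designs. Section \ref{limits} gives the theorems. Section \ref{numbers} evaluates them, Section \ref{discuss} discusses their scope, and Section \ref{concl} concludes. The longer proofs are in the appendices.

Notation: Bold letters denote vectors and matrices, $\otimes$ is the Kronecker product, and $[N]=\{1,\dots,N\}$. The submatrix of $\bB$ formed by the blocks indexed by $S$ is $\bB_S$. The variety of $r$-dimensional subspaces of $\C^T$ is $\Gr(r,T)$. We write $f\sim g$ if $f/g\to1$. Throughout, $\ell=\ln(N/K)$.

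\section{System Model}\label{model}

User $n$ has a packet $\bs_n\in\C^d$, a precoder $\bP_n\in\C^{T\times d}$ with column space $V_n$, and a channel $\bh_n\in\C^M$. It sends $\bx_n=\bP_n\bs_n$, and $\bs_n=\bzero$ if it is inactive. The BS receives
\begin{equation}
\bY=\sqrt{\rho_0}\sum_{n=1}^N\bh_n\bx_n^T+\bZ,
\end{equation}
where $\rho_0$ is the signal to noise ratio (SNR) and $\bZ$ is noise. After vectorization this is $\by=\sqrt{\rho_0M}\,\bB\bs+\bz$, with blocks $\bB_n=(\bP_n\otimes\bh_n)/\sqrt M$. We assume the following.
\begin{enumerate}
\item $N\ge K>M$ and $T\ge d$.
\item The precoders depend neither on the channels nor on the active set.
\item The BS knows $\bH=[\bh_1,\dots,\bh_N]$.
\item $\bH$ is in \emph{general position}: any $M$ of its columns are linearly independent.
\end{enumerate}
The last assumption holds almost surely for every fading law with a density. A matrix in general position with at least $M$ columns can always be extended by further columns, since each new column only has to avoid finitely many hyperplanes.

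We call the precoders \emph{$K$-separating} if $\bB_S$ has full column rank for every $\bH$ in general position and every $S\subseteq[N]$ with $|S|\le K$. Let $T^\star=T^\star(M,d,K,N)$ be the least $T$ for which such precoders exist.

\remark Full column rank is what the least squares step of \cite{xie} requires, and it is equivalent to noiseless recovery when $S$ is known. If the active set is unknown and $2N_a\le N$, all inputs with at most $N_a$ active users are distinguishable exactly when any $2N_a$ blocks are independent \cite{elm}. Our results cover that case with $K=2N_a$.

A nonempty family $(\bx_n)_{n\in S}$ of nonzero vectors is called \emph{blocked} if every linear functional is nonzero either on none of them or on at least $M+1$ of them. The next lemma eliminates the channel from the problem.

\begin{lemma}\label{lem.block}
A nonempty family $(\bx_n)_{n\in S}$ of nonzero vectors is blocked if and only if $\sum_{n\in S}\bh_n\bx_n^T=\bzero$ for some $\bH$ in general position. Hence precoders of rank $d$ are $K$-separating if and only if there is no blocked family with $\bx_n\in V_n$ and $|S|\le K$.
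\end{lemma}

\begin{IEEEproof}
If the sum vanishes, then $\sum_n f(\bx_n)\bh_n=\bzero$ for every functional $f$. A nontrivial relation among channels in general position has at least $M+1$ terms, so the family is blocked.

Conversely, let the family be blocked. The vectors $(f(\bx_n))_{n\in S}$ form a nonzero linear code $\mathcal C$ of minimum distance at least $M+1$, so $|S|>M$. Its dual under the bilinear pairing is $\mathcal C^\perp=\{c:\sum_nc_n\bx_n=\bzero\}$. For $J\subset S$ with $|J|=M$, the projection $\mathcal C^\perp\to\C^J$ is onto, since otherwise $\mathcal C$ would contain a nonzero word supported on $J$. Thus each $M\times M$ minor is a nonzero polynomial on the space of $M\times|S|$ matrices with rows in $\mathcal C^\perp$. Choose a matrix in this space at which no such minor vanishes, and extend it to $N$ columns.
\end{IEEEproof}

\section{Precoders For Data Recovery}\label{designs}

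\subsection{Dense Precoders}
We call random precoders \emph{dense} if the entries of $\bP_1,\dots,\bP_N$ have a joint density. Independent Gaussian entries are the main example. Separation depends only on the spaces $V_n$, so orthonormalizing the columns afterwards changes nothing below.

\subsection{Sparse Precoders}\label{sparse}
Fix positive integers $u$ and $t$, and put $w=u+d-1$. Divide a frame of length $T=wt$ into $w$ subframes of $t$ slots. Each user is assigned one slot in each subframe, uniformly and independently, once and for all. In these slots it sends the entries of $\bG\bs_n$, where $\bG$ consists of the first $d$ columns of the unitary $w$-point Fourier matrix. The precoders have orthonormal columns, and any $d$ rows of $\bG$ are independent by the Vandermonde formula.

For a known active set $S$, the BS uses the following IC algorithm.
\begin{enumerate}
\item \emph{Selection:} Call a slot \emph{overloaded} if more than $M$ users of $S$ occupy it. Find a user of $S$ with $d$ slots that are not overloaded.
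\item \emph{Detection:} Recover its symbols in these slots by zero forcing, and solve for its packet.
\item \emph{Cancellation:} Subtract its signal, remove it from $S$, and repeat.
\end{enumerate}
Call a nonempty set $S$ \emph{stuck} if each of its users occupies at least $u$ overloaded slots. If no set of at most $K$ users is stuck, the noiseless algorithm succeeds on every channel in general position, and the precoders are $K$-separating.

\subsection{Exterior Precoders}\label{exterior}
Let $T=\binom KM$ and $d=\binom{K-1}{M-1}$, so that $MT=Kd$. Identify $\C^T$ with $\bigwedge^M\C^K$. Give the users distinct numbers $\omega_n$, put $\bv_n=(1,\omega_n,\dots,\omega_n^{K-1})^T$, and let the columns of $\bP_n$ be an orthonormal basis of
\begin{equation}
V_n=\bv_n\wedge{\textstyle\bigwedge^{M-1}}\C^K .
\end{equation}
For any set $S$ of $K$ users, $(\bv_n)_{n\in S}$ is a basis of $\C^K$. The products $\bv_J=\bigwedge_{n\in J}\bv_n$ with $J\subset S$ and $|J|=M$ therefore form a basis of $\C^T$. For $n\in S$, the space $V_n$ is spanned by the $d$ products with $n\in J$.

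In this basis the frame looks perfectly scheduled, because coordinate $J$ is occupied only by the $M$ users of $J$. Zero forcing in each coordinate recovers all packets, so the precoders are $K$-separating for every $N$. Block-diagonal repetition gives the same conclusion for $T=m\binom KM$ and $d=m\binom{K-1}{M-1}$.

\section{Data Recovery Guarantees And Their Limits}\label{limits}

\subsection{The Shortest Frame}

\begin{theorem}\label{th.1}
If $N>K\ge2M$, then
\begin{equation}\label{main}
\frac1{181}\cdot\frac KM\bigl(d+\min\{M,\ell\}\bigr)\le T^\star\le
32\cdot\frac KM\bigl(d+\min\{M,\ell\}\bigr).
\end{equation}
Moreover, along any sequence of parameters with $N\ge2K$ and $K/M\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $d/\min\{M,\ell\}\to\infty$, then $T^\star\sim Kd/M$.
\item[(b)] If $\ell/M\to\infty$ and $M/d\to\infty$, then $T^\star\sim K$.
\item[(c)] If $M/\ell\to\infty$ and $\ell/d\to\infty$, then
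$(1-o(1))K\ell/M\le T^\star\le(e+o(1))K\ell/M$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. It uses the next two theorems, which are proved independently of it.

\subsection{Necessary Condition For Arbitrary Transmitters}

\begin{theorem}\label{th.2}
Let $N>K>M$, and assume one of the following.
\begin{enumerate}
\item[(a)] There are $K$-separating precoders of size $T\times d$. In this case put $R=T-d$.
\item[(b)] Each user has a codebook in $\C^T$ with at least two codewords. For every known $\bH$ in general position and every known set $S$ of $K$ users, the sum $\sum_{n\in S}\bh_n\bx_n^T$ determines the codewords $\bx_n$. In this case put $R=T-1$.
\end{enumerate}
Then, for all $\theta>0$ and $0<\alpha<1$,
\begin{equation}\label{conv}
K(1-e^{-\theta})\le\frac R{\alpha^2}+\frac M{(1-\alpha)^2}\Bigl(1+\frac{\theta R}\ell\Bigr).
\end{equation}
In particular, if $K\ge2M$, then $R\ge K\min\{M,\ell\}/(180M)$.
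\end{theorem}

\begin{IEEEproof}[Proof of Theorem 2]
In case (a), fix a subspace of dimension $T-d+1$ and choose a nonzero $\bx_n$ in its intersection with $V_n$. In case (b), let $\bx_n$ be the difference of two distinct codewords of user $n$. In both cases we have $N$ nonzero vectors in a space of dimension $R+1$. By Lemma \ref{lem.block}, no subfamily of size at most $K$ is blocked. Any $M+1$ collinear vectors are blocked, so $R\ge1$.

Write $\rk S$ for the rank of $(\bx_n)_{n\in S}$, and put
\[
q=e^{-\ell/R},\qquad j=\lceil\theta R/\ell\rceil .
\]
Then $Nq^R=K$ and $q^j\le e^{-\theta}$. To obtain \eqref{conv}, it suffices to show that
\begin{equation}\label{convj}
K(1-q^j)\le\frac R{\alpha^2}+\frac{jM}{(1-\alpha)^2}.
\end{equation}

\emph{Step 1: small sets lose rank easily.} If $1\le|S|\le K$, some functional is nonzero on between $1$ and $M$ of the vectors of $S$. Deleting these vectors lowers the rank. By repetition, $|S|\le M\rk S$. Likewise, one can delete at most $jM$ members of $S$ so that the rest has rank at most $\max\{\rk S-j,0\}$.

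\emph{Step 2: a well-spread set.} Choose a nonempty $F\subseteq[N]$ that maximizes $|F|q^{\rk F}$, and put $r=\rk F$. Comparison with $[N]$ gives $|F|q\ge|F|q^r\ge Nq^{R+1}$, so $|F|\ge K$. If $r\le j$, Step 1 applied to a $K$-subset of $F$ gives $K\le jM$, and \eqref{convj} follows. Assume from now on that $r>j$. By maximality,
\begin{equation}\label{spread}
|\{n\in F:\bx_n\in U\}|\le q^j|F|
\quad\text{for every subspace $U$ with }\dim U\le r-j .
\end{equation}

\emph{Step 3: thinning.} Let $S$ be a uniformly random $K$-subset of $F$. Form $S'$ by keeping each member of $S$ independently with probability $\alpha$. Let $E$ be the event $\rk S'\le r-j$. It occurs whenever the members deleted in Step 1 are all discarded, so
\begin{equation}\label{low}
\Pr\{E\}\ge(1-\alpha)^{jM}.
\end{equation}

Equivalently, $S'$ consists of the first $I$ elements of a uniformly random ordering of $F$, where $I$ is an independent binomial variable with parameters $K$ and $\alpha$. Let $r_i$ be the rank of the first $i$ elements. Put $X_i=\alpha^{r_i}$ if $r_i\le r-j$, and $X_i=0$ otherwise.

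Suppose that $i<K$ and $r_i\le r-j$. By \eqref{spread}, the next vector lies in the current span with probability at most $(q^j|F|-i)/(|F|-i)\le q^j$. Therefore
\[
\mathbb E[X_{i+1}\mid\text{first $i$ elements}]\le\bigl(1-(1-\alpha)(1-q^j)\bigr)X_i .
\]
This also holds when $r_i>r-j$, since both sides are then zero. We have $X_0=1$ and $r-j\le R$. Iterating and averaging over $I$ gives
\begin{equation}\label{up}
\alpha^R\Pr\{E\}\le\mathbb E[X_I]\le\bigl(1-\alpha(1-\alpha)(1-q^j)\bigr)^K .
\end{equation}
By \eqref{low}, \eqref{up} and $\ln x\le x-1$,
\[
K\alpha(1-\alpha)(1-q^j)\le R\ln\frac1\alpha+jM\ln\frac1{1-\alpha}
\le R\,\frac{1-\alpha}\alpha+jM\,\frac\alpha{1-\alpha}.
\]
Division by $\alpha(1-\alpha)$ proves \eqref{convj}.

For the last claim, take $\theta=3$ and $\alpha=1/5$ in \eqref{conv} and use $M\le K/2$. This gives $K/6\le R(25+5M/\ell)\le30RM/\min\{M,\ell\}$.
\end{IEEEproof}

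\remark Case (b) allows any constellation, channel code and redundancy check. If \eqref{conv} fails, two tuples of codewords produce the same output on some channel in general position. On that channel the maximal error probability of every receiver is at least $1/2$ at every SNR.

\remark In a schedule for the model of \cite{db}, every nonempty set of at most $K$ stations has a slot used by between $1$ and $M$ of them. The indicator vectors of the stations thus contain no blocked family of size at most $K$, and the proof applies with $R=T-1$. This gives the improvement of \cite{db} stated in the introduction.

\subsection{Exact Condition For Dense Precoders}

\begin{theorem}\label{th.3}
Let $N\ge K>M$ and $T\ge d$. Dense precoders are almost surely $K$-separating if
\begin{equation}\label{dense}
K(M+d-1)<M(T+M),
\end{equation}
that is, if $T\ge T_0:=\lfloor K(M+d-1)/M\rfloor-M+1$. Otherwise, almost surely, every set $S$ of $K$ users has a channel in general position for which $\bB_S$ does not have full column rank.
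\end{theorem}

The proof is in Appendix B.

\remark In regime (c) of Theorem \ref{th.1} we have $T_0\sim K$. Dense precoders then need a frame that is longer than necessary by a factor of order $M/\ell$, which tends to infinity.

\subsection{Condition For Attaining The Dimension Limit}

\begin{theorem}\label{th.4}
Let $K>M$ and $MT=Kd$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\binom KM$ divides $T$, or equivalently $\binom{K-1}{M-1}$ divides $d$.
\item[(ii)] There is a probability distribution on $\C^{T\times d}$ such that $K$ independent draws from it are almost surely $K$-separating.
\item[(iii)] $K$-separating precoders exist for every $N\ge K$.
\item[(iv)] $K$-separating precoders exist for $N=K\bigl(1+d\binom KM\bigr)^{Td}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\remark When $MT=Kd$, condition \eqref{dense} holds with $K-1$ in place of $K$ as soon as $d\ge KM$. Packets of length about $KM$ therefore come within one user of the dimension limit. For an unbounded population, the last user requires $d\ge\binom{K-1}{M-1}$, which is exponential in $M$ when $K\ge2M$.

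\section{Numerical Results}\label{numbers}

This section evaluates the formulas above; no simulation is involved. Table \ref{tab} uses three parameter sets from \cite{xie}. Its entries count users in a known active set without noise, and they are halved when the active set is unknown.

\begin{table}[ht]
\caption{Users separated on every channel in general position}\label{tab}
\centering
\begin{tabular}{cccccc}\hline
$M$&$d$&$T$&Guarantee from \cite{dl}&Dense precoders, exact&$MT/d$\\\hline
8&200&1000&12&38&40\\
32&31&155&36&96&160\\
64&31&155&68&149&320\\\hline
\end{tabular}
\end{table}

In the first row, no design reaches 40 users for arbitrarily large $N$. By Theorem \ref{th.4}, attaining the dimension limit with $M=8$ and $K=40$ requires $d$ to be a multiple of $\binom{39}7=15\,380\,937$.

Sparse precoders gain when the array is large. For $M=1024$, $d=10$, $K=10M$ and $N=10K$, dense precoders need exactly $9307$ slots. The choice in Appendix A gives $u=15$, $w=24$ and $t=74$, so $1776$ slots suffice.

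\section{Discussions}\label{discuss}

\subsection{All Channels And Almost All Channels}
Our limits concern guarantees over a class of channels. If $Kd\le MT$, a cyclic assignment of slots shows that some maximal minor of $\bB_S$ is a nonzero polynomial in the precoders and channels. For dense precoders, the failing channels of Theorem \ref{th.3} then have probability zero under Rayleigh fading, although the least squares error is unbounded near them. There is thus no conflict with the simulations of \cite{xie}. We make no claim about average error probability or about the noise amplification of the three designs.

\subsection{Message Segmentation}
Splitting packets into shorter parts is suggested in \cite{xie}. If $K=LM$ with $L$ an integer, Theorem \ref{th.3} gives $T_0=Ld+(L-1)(M-1)$. The overhead relative to scheduling does not depend on $d$. With dense precoders, it is therefore paid again for every part that is sent in its own frame.

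\subsection{Remaining Gaps}
The constant in Theorem \ref{th.1}(c) lies between $1$ and $e$, and we have not determined it. The population in Theorem \ref{th.4}(iv) is enormous. We do not know the least $N$ at which divisibility becomes necessary.

\section{Conclusion}\label{concl}

We studied fixed precoders that separate any $K$ of $N$ users on every channel in general position. For $N>K\ge2M$, the best designs spend on the order of $d+\min\{M,\ln(N/K)\}$ of the $MT$ received dimensions on each user. Dense precoders spend about $d+M-1$ when $K\gg M$. Spending exactly $d$ is possible for an unbounded population precisely when $\binom KM$ divides the frame length.

\appendices
\section{Proof of Theorem \ref{th.1}}

We start with a standard tail bound and a lemma on the sparse precoders.

\begin{result}\label{hoeff}
\cite[Theorem 1]{hoef} Let $X$ be a sum of $n$ independent $\{0,1\}$-valued variables with $\mathbb E[X]\le np$, and let $0<p<a\le1$. Then
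\[
\Pr\{X\ge na\}\le\Bigl(\frac pa\Bigr)^{na}\Bigl(\frac{1-p}{1-a}\Bigr)^{n(1-a)},
\]
where the last factor is read as $1$ if $a=1$.
\end{result}

\begin{lemma}\label{lem.sparse}
Let $0<\beta<1$, let $u$ be a positive integer, and put $t=\lceil K/(\beta(M+1))\rceil$. Define
\[
\eta=1-\frac{\min\{1-\beta,\ \frac du\ln(1+\frac ud)\}}{\ln(1/\beta)},\qquad
\kappa=\eta-\frac1{M+1}\Bigl(1+\frac{1+\ln(1+d/u)}{\ln(1/\beta)}\Bigr).
\]
If $\kappa u\ge1$ and $3e^{1+\ell}\beta^{\kappa u}\le1-\beta^\kappa$, then $T^\star\le(u+d-1)t$.
\end{lemma}

\begin{IEEEproof}
Use the precoders of Section \ref{sparse}, with $w=u+d-1$ and $T=wt$. Suppose that a set $S$ of $k\le K$ users is stuck, and let $\Omega$ be its set of overloaded slots. Let $i$ count the pairs formed by a user of $S$ and a slot of $\Omega$ that it occupies. Then $ku\le i\le kw$ and $|\Omega|\le i/(M+1)$. We take a union bound over $k$, $S$, $i$ and $\Omega$. Put
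\[
a=\frac i{kw}\ge\frac uw,\qquad b=\frac k{t(M+1)}\le\frac{\beta k}K,
\]
so that $i/(M+1)=abT$.

For fixed $S$ and $\Omega$, the number of pairs is a sum of $kw$ independent indicators, and its mean is $kw|\Omega|/T\le kwab$. Suppose that $a<1$, and put $y=a/(1-a)\ge u/d$. By Result \ref{hoeff}, the probability of at least $i$ pairs is at most $b^i(1+y(1-b))^{i/y}$. Since $y^{-1}\ln(1+y)$ is decreasing,
\[
\frac{\ln(1+y(1-b))}y\le\min\Bigl\{1-b,\ \frac du\ln\Bigl(1+\frac ud\Bigr)\Bigr\}
\le(1-\eta)\ln\frac1b .
\]
The second inequality holds because $b\le\beta$ and both $(1-b)/\ln(1/b)$ and $1/\ln(1/b)$ increase with $b$. The probability is thus at most $b^{\eta i}$. If $a=1$, it is at most $b^i\le b^{\eta i}$.

For real $0<\sigma\le T$, there are at most $(eT/\sigma)^\sigma$ sets of at most $\sigma$ slots. Take $\sigma=abT$ and use $1/a\le1+d/u$. The number of choices of $\Omega$ is then at most
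\[
\bigl(e(1+d/u)/b\bigr)^{i/(M+1)}\le b^{-(\eta-\kappa)i}.
\]

Put $\xi=e^{1+\ell}\beta^{\kappa u}$, so that $\xi\le(1-\beta^\kappa)/3$. Since $\kappa u\ge1$ and $b\le\beta k/K$, we have $(eN/k)b^{\kappa u}\le\xi$. The probability that some set of at most $K$ users is stuck is therefore at most
\[
\sum_{k=1}^K\Bigl(\frac{eN}k\Bigr)^k\sum_{i\ge ku}b^{\kappa i}
\le\frac1{1-\beta^\kappa}\sum_{k\ge1}\xi^k\le\frac12 .
\]
Hence some assignment of slots is $K$-separating.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 1]
Counting dimensions gives $T^\star\ge Kd/M$, and Theorem \ref{th.2} gives $180T^\star\ge K\min\{M,\ell\}/M$. Their sum is the lower bound in \eqref{main}.

By Theorem \ref{th.3},
\begin{equation}\label{t0}
T^\star\le T_0\le K(M+d-1)/M .
\end{equation}
This proves the upper bound in \eqref{main} if $M\le26$ or $M\le\ell$. Otherwise apply Lemma \ref{lem.sparse} with $\beta=e^{-2}$ and $u=d+\lceil\ell\rceil+2$. Then
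\[
\kappa\ge1-\frac{1-e^{-2}}2-\frac1{28}\Bigl(1+\frac{1+\ln2}2\Bigr)>\frac12 .
\]
Thus $\kappa u\ge1$ and $3e^{1+\ell}\beta^{\kappa u}\le3e^{-2}<1-e^{-1}\le1-\beta^\kappa$. Finally, $t\le e^2K/M+1\le8K/M$ and $u+d-1\le4(d+\ell)$. This proves \eqref{main}.

In the remaining parts $K/M\to\infty$, so $t\le(1+o(1))K/(\beta M)$ for each fixed $\beta$. We also put $R=T^\star-d$.

(a) Only the upper bound needs proof. By passing to subsequences, we may assume that $d/M$ either tends to infinity or is bounded. In the first case \eqref{t0} suffices. In the second, $d/\ell\to\infty$. Since $\ell\ge\ln2$, both $d$ and $M$ then tend to infinity. Fix $\beta<1$ and $\varepsilon>0$, and take $u=\lceil\varepsilon d\rceil$. We have $\liminf\kappa\ge1-(1-\beta)/\ln(1/\beta)>0$ and $u/(1+\ell)\to\infty$. Lemma \ref{lem.sparse} eventually applies and gives $T^\star\le(1+\varepsilon+o(1))Kd/(\beta M)$. Let $\varepsilon\to0$ and $\beta\to1$.

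(b) The upper bound follows from \eqref{t0}. For fixed $\alpha$ and $\theta$, dividing \eqref{conv} by $K$ gives
\[
1-e^{-\theta}\le\frac RK\bigl(\alpha^{-2}+o(1)\bigr)+o(1).
\]
Thus $\liminf R/K\ge\alpha^2(1-e^{-\theta})$. Let $\alpha\to1$ and $\theta\to\infty$.

(c) Here \eqref{conv} gives
\[
1-e^{-\theta}\le\frac{RM}{K\ell}\Bigl(\frac\theta{(1-\alpha)^2}+o(1)\Bigr)+o(1).
\]
The lower bound follows by letting $\alpha\to0$ and $\theta\to0$. For the upper bound, take $\beta=1/e$ and $u=\lceil(1+\varepsilon)\ell\rceil$. Since $u/d$ and $M$ tend to infinity, $\kappa\to1$. Since $\ell\to\infty$, Lemma \ref{lem.sparse} eventually applies and gives $T^\star\le(1+\varepsilon+o(1))eK\ell/M$. Let $\varepsilon\to0$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th.3} and \ref{th.4}}

We use two standard facts from algebraic geometry.

\begin{result}\label{schubert}
Let $r\ge1$ and $a=T-d-r+1\ge0$. If $ka\le r(T-r)$, then for any $V_1,\dots,V_k\in\Gr(d,T)$ there is a $W\in\Gr(r,T)$ with $W\cap V_n\ne\{\bzero\}$ for all $n$.
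\end{result}

This is a consequence of Pieri's formula \cite[Ch.~4]{eh}; compare \cite{bcdz}. Each condition on $W$ defines a Schubert variety of class $\sigma_a$. Fill an $r\times(T-r)$ rectangle row by row, $a$ boxes at a time. Since $a\le T-r$, each step adds a horizontal strip. Hence $\sigma_a^k\ne0$, and the $k$ varieties have a common point.

\begin{result}\label{bezout}
(B\'ezout inequality \cite{heintz}) Let $Z$ be an irreducible complex affine variety of dimension $s\ge1$. Let $g$ be a polynomial of degree at most $\delta$ that is not identically zero on $Z$. The irreducible components of $Z\cap\{g=0\}$ have dimension $s-1$, and their degrees sum to at most $\delta\deg Z$.
\end{result}

\begin{lemma}\label{lem.variety}
Let $\delta\ge1$ and $N\ge K(\delta+1)^{Td}$. For any $\bP_1,\dots,\bP_N\in\C^{T\times d}$, there is an irreducible variety $Z\subseteq\C^{T\times d}$ with the following property. Suppose that a polynomial $\Phi(\bQ_1,\dots,\bQ_K)$ has degree at most $\delta$ in each argument and is not identically zero on $Z^K$. Then $\Phi(\bP_{n_1},\dots,\bP_{n_K})\ne0$ for some distinct users $n_1,\dots,n_K$ whose precoders lie in $Z$.
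\end{lemma}

\begin{IEEEproof}
Consider the irreducible varieties $Z$ that contain the precoders of at least $K(\delta+1)^{\dim Z}\deg Z$ users. The whole space is one of them. Choose one of least dimension $s$.

We claim that a polynomial $g$ of degree at most $\delta$ that is not identically zero on $Z$ is nonzero for at least $K$ of the users in $Z$. This is clear if $s=0$. If $s\ge1$ and the claim fails, the number of users in $Z\cap\{g=0\}$ exceeds
\[
K(\delta+1)^s\deg Z-K\ge K(\delta+1)^{s-1}\delta\deg Z .
\]
By Result \ref{bezout}, some component $Z'$ of dimension $s-1$ then contains at least $K(\delta+1)^{s-1}\deg Z'$ users. This contradicts the choice of $s$.

Now start from a point of $Z^K$ at which $\Phi\ne0$, and replace its arguments one at a time. By the claim, at each step at least $K$ users in $Z$ keep $\Phi$ nonzero. One of them has not been chosen before.
\end{IEEEproof}

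\begin{IEEEproof}[Proof of Theorem 3]
Almost surely all precoders have rank $d$, and the column spaces of any $k$ users avoid any given proper closed subvariety of $\Gr(d,T)^k$.

For $1\le r\le T-d+1$, put $k=r+M$. Let $\mathcal I_r$ be the variety of tuples $(W,L_1,\dots,L_k,V_1,\dots,V_k)$, where $W\in\Gr(r,T)$, $V_n\in\Gr(d,T)$, and $L_n$ is a one-dimensional subspace of $W\cap V_n$. Choosing first $W$, then the $L_n$, and then the $V_n$ exhibits $\mathcal I_r$ as a tower of Grassmann bundles. It is therefore irreducible and projective, of dimension $r(T-r)+k(r-1)+k(d-1)(T-d)$. Hence
\begin{equation}\label{count}
\begin{split}
\dim\mathcal I_r-\dim\Gr(d,T)^k&=r(T-r)-k(T-d-r+1)\\
&=r(M+d-1)-M(T-d+1).
\end{split}
\end{equation}
Put $r_0=\lceil M(T-d+1)/(M+d-1)\rceil$, so that $1\le r_0\le T-d+1$. The quantity \eqref{count} is negative exactly when $r<r_0$, and \eqref{dense} is equivalent to $K-M<r_0$.

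Suppose that $K-M<r_0$. A blocked family of size $k\le K$ has $k>M$. By Lemma \ref{lem.block} it satisfies $M$ independent linear relations, so it lies in a subspace of dimension $k-M$. The column spaces of its users then lie in the projection of $\mathcal I_{k-M}$ to $\Gr(d,T)^k$. By \eqref{count}, this projection is a proper closed subvariety. There are finitely many sets of users, so almost surely no such family exists.

Suppose now that $K-M\ge r_0$, and take $r=r_0$ and $k=r_0+M\le K$. By \eqref{count} and Result \ref{schubert}, the projection $\mathcal I_r\to\Gr(d,T)^k$ is onto. The tuples in which any $r$ of the lines $L_n$ span $W$ form a nonempty open subset of $\mathcal I_r$, which is dense by irreducibility. Its image is dense and constructible, and so contains a nonempty Zariski open set. Almost surely, therefore, any $k$ users admit such a tuple.

For such a tuple, a functional that is nonzero on $W$ vanishes on at most $r-1$ of the lines. It is thus nonzero on at least $k-r+1=M+1$ of them. Nonzero vectors on these lines form a blocked family, and Lemma \ref{lem.block} supplies the required channel.
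\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 4]
The two conditions in (i) agree because $T/\binom KM=d/\binom{K-1}{M-1}$. The construction of Section \ref{exterior}, with $\omega_n$ uniform on the unit circle, shows that (i) implies (ii). Drawing $N$ precoders and taking a finite union of null events shows that (ii) implies (iii). Clearly (iii) implies (iv).

Assume (iv). For $\bQ=(\bQ_1,\dots,\bQ_K)$ with $\bQ_n\in\C^{T\times d}$, define
\[
D_{\bQ}(\bh_1,\dots,\bh_K)=\det[\bQ_1\otimes\bh_1,\dots,\bQ_K\otimes\bh_K].
\]
The matrix is square because $MT=Kd$. The determinant is homogeneous of degree $d$ in each $\bQ_n$ and in each $\bh_n$. For an $M$-subset $J$ of $[K]$, let $\Delta_J=\det[\bh_n]_{n\in J}$. These polynomials are irreducible and pairwise nonproportional.

Suppose that $\bQ$ consists of the precoders of $K$ distinct users. Then $D_{\bQ}$ vanishes only where $\prod_J\Delta_J$ vanishes. By the Nullstellensatz, it divides a power of this product. Unique factorization and comparison of total degrees give
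\begin{equation}\label{factor}
D_{\bQ}=c\prod_J\Delta_J^{m_J},\qquad c\ne0,\qquad\sum_Jm_J=T .
\end{equation}
We will find $K$ users for which all the exponents are equal.

Let $Z$ be given by Lemma \ref{lem.variety} with $\delta=d\binom KM$. Taking $\Phi=1$ shows that $Z$ contains $K$ users, so $D_{\bQ}\ne0$ for some $\bQ\in Z^K$. For each $J$, consider the largest integer $m$ such that $\Delta_J^m$ divides $D_{\bQ}$ for every $\bQ\in Z^K$. Permuting the pairs $(\bQ_n,\bh_n)$ preserves $Z^K$ and changes the determinant at most by a sign. Hence $m$ does not depend on $J$.

The multiples of $\Delta_J^{m+1}$ form a linear subspace of the polynomials in the channels. By the definition of $m$, this subspace omits $D_{\bQ}$ for some $\bQ\in Z^K$. Choose a linear functional $\lambda_J$ that vanishes on the subspace but not on that polynomial, and put $\Phi_J(\bQ)=\lambda_J(D_{\bQ})$. Then $\Phi_J$ is a polynomial of degree $d$ in each argument and is not identically zero on $Z^K$.

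Since $Z^K$ is irreducible, $\Phi=\prod_J\Phi_J$ is not identically zero on $Z^K$ either. Its degree in each argument is $\delta$. Lemma \ref{lem.variety} gives $K$ distinct users in $Z$ for which every $\Phi_J$ is nonzero. For these users, $\Delta_J^m$ divides $D_{\bQ}$ and $\Delta_J^{m+1}$ does not, for every $J$. Thus $m_J=m$ for all $J$ in \eqref{factor}, and $T=m\binom KM$. This proves (i).
\end{IEEEproof}

\end{document}
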